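# Nearly optimal band preconditioning of a positive definite Hessian from Hessian-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Lukšan, Matonoha and Vlček proved that a tridiagonal preconditioner obtained by numerical differentiation is positive definite for two special classes of pentadiagonal Hessian matrices. We treat every positive definite Hessian of order $n$ and every bandwidth $2k-1$, and we also control the condition number. Let $\kappa_*$ be the least condition number attainable with a band preconditioner, and let $\varrho$ be the ratio of known upper and lower eigenvalue bounds. For fixed $\varepsilon$, a randomized algorithm uses $\tilde O(k\sqrt{\kappa_*}\log 2\varrho)$ exact Hessian-vector products and finds $O(\log n)$ positive definite band matrices whose inverses sum to a preconditioner with condition number at most $(1+\varepsilon)\kappa_*$. A single band matrix of this quality costs $\tilde O(k\kappa_*^{3/2})$ further products. If $k\ge2$ and $\kappa_*$, $\varrho$, $n$ are sufficiently large (in this order), then $\Omega(k\sqrt{\kappa_*}\log\varrho)$ products are necessary in the worst case, even to reach condition number $\sqrt\varrho$ with a preconditioner of arbitrary form. We count products, not arithmetic operations.

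**Keywords:** Truncated Newton method, matrix-free methods, band preconditioners, optimal preconditioning, randomized algorithms, lower bounds.

## 1 Introduction

Let $F:R^n\to R$, $n\ge2$, be twice continuously differentiable, with gradient $g$ and Hessian matrix $G=G(x)$. The truncated Newton method for minimizing $F$ applies preconditioned conjugate gradients to the system $Gs=-g(x)$. In its matrix-free version, $G$ is accessible only through the products

$$Gv=\lim_{\tau\to0}\frac{g(x+\tau v)-g(x)}{\tau},\tag{1}$$

each of which is evaluated in practice by one gradient difference. Throughout, $x$ is fixed, products and arithmetic are exact, and the cost of a construction is its number of products. We assume that

$$\underline G I\preceq G\preceq\overline G I$$

with known numbers $0<\underline G\le\overline G$, where $\preceq$ is the semidefinite order. We put $\varrho=\overline G/\underline G$ and $J=1+\lceil\log_2\varrho\rceil$.

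Let $\mathcal B_k$, $1\le k\le n$, be the space of symmetric matrices whose entries vanish for $|i-j|\ge k$. For positive definite $H$, let $\operatorname{cond}(HG)$ be the ratio of the extreme eigenvalues of $HG$. The best that a band preconditioner can achieve is

$$\kappa_*=\kappa_*(G)=\min\{\operatorname{cond}(C^{-1}G):\ C\in\mathcal B_k,\ C\succ0\}.$$

Lukšan, Matonoha and Vlček [14] construct a band preconditioner from $k$ gradient differences by treating $G$ as if it belonged to $\mathcal B_k$. The result can be indefinite. Their Theorems 9 and 10 show that it is positive definite for $k=2$ in two cases: when $G$ is pentadiagonal, positive definite and diagonally dominant, and when $G$ comes from the least squares form of a linear boundary value problem. They also obtain positive definite band matrices by damping the co-diagonals of a BFGS matrix. Neither construction comes with a bound on the condition number for $k\ge2$.

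We remove the structural assumptions on $G$ and supply such a bound. For fixed $\varepsilon$, with high probability and with $\tilde O$ hiding logarithmic factors, we obtain the following.

(R1) With $\tilde O(k\sqrt{\kappa_*}J)$ products we find $N=O(\log n)$ positive definite matrices $C_t\in\mathcal B_k$ such that $H=\sum_tC_t^{-1}$ satisfies $\operatorname{cond}(HG)\le(1+\varepsilon)\kappa_*$. The number $\kappa_*$ need not be known.

(R2) With $\tilde O(k\kappa_*^{3/2})$ further products we find one positive definite $C\in\mathcal B_k$ with $\operatorname{cond}(C^{-1}G)\le(1+\varepsilon)\kappa_*$. If a bound $\kappa\ge\kappa_*$ is given, then $\tilde O(k\sqrt\kappa J)$ products in total give one band matrix with condition number at most $(1+\varepsilon)\kappa^2$.

(R3) Let $k\ge2$, let $\kappa$ exceed an absolute constant, let $\varrho$ exceed a fixed power of $k\kappa$, and let $n\ge k\sqrt\kappa\ln\varrho$. On the matrices with $\kappa_*\le\kappa$, every algorithm that reaches condition number $\sqrt\varrho$ needs $\Omega(k\sqrt\kappa J)$ products.

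Our construction is more expensive than that of [14], but (R3) shows that each of the three factors in (R1) is unavoidable. In that range, reducing the condition number to its square root costs as much as reducing it to $(1+\varepsilon)\kappa$, up to a power of $\log n$.

Section 2 reviews earlier work and collects auxiliary results. Section 3 gives a band update that forces positive definiteness. Section 4 contains the main theorem, and Section 5 the lower bound. Section 6 comments on implementation and on what remains open.

## 2 Known approaches and auxiliary results

The construction of [14] is a form of probing [6], and its positive definiteness was studied further in [15]. Random products give nearly best sparse approximations in the Frobenius norm [2], [16], but a small Frobenius error implies neither positive definiteness nor a small condition number. Optimal preconditioners of a given pattern for explicitly known matrices were studied in [10]. Block diagonal preconditioners can be optimized by geodesic convexity [9], using a group structure that band matrices lack.

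The closest result is due to Jambulapati et al. [12]. They find a $(1+\varepsilon)$-optimal preconditioner in the cone generated by finitely many given semidefinite matrices. Up to logarithms, their bound is quadratic in the optimal condition number. For diagonal matrices they lower the exponent to $3/2$ and ask whether $1/2$ is possible. For $k\ge2$ the cone of semidefinite band matrices is not finitely generated, so their theorem applies only after discretization. They also bound the arithmetic cost, which we do not.

We borrow the continuation through the matrices $G+\mu I$ from [12], and we use trace potentials as in the matrix multiplicative weights method [3], [1]. We add two ingredients. The upper and lower spectral bounds are enforced in two nested loops, one averaging band matrices and the other averaging their inverses, so that neither loop needs a number of steps growing like a power of $\kappa_*$. In the inner loop, the low off-diagonal rank of band inverses allows us to optimize over all band matrices using $\tilde O(k)$ random vectors.

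Until the end of Section 4, the numbers $\kappa\ge\kappa_*$ and $\varepsilon,\delta\in(0,1/2]$ are given, and $\tilde O$ hides a fixed power of

$$\Lambda=\varepsilon^{-1}\ln(n\kappa J/\delta).$$

We fix a matrix $C_*\in\mathcal B_k$, unknown to the algorithms, such that $G\preceq C_*\preceq\kappa G$. Let $\eta=\varepsilon/100$ and $\omega=1/(1-2\eta)$, let $p$ be the least even integer not smaller than $\eta^{-1}\ln n$, and let $\theta_t=(1+\eta/(\omega p))^t$. Then

$$e^{2\eta}\le\omega,\qquad \omega^{10}\le1+\varepsilon,\qquad n^{1/p}\le e^\eta,\qquad e^{-\eta}-\eta\ge1/\omega,\tag{2}$$

$$\sum_{i<t}\frac{\eta\theta_i}{p}=\omega(\theta_t-1),\qquad\Big(\frac1{1+\eta}+\eta^2\Big)\theta_t^{-p}\le\Big(1-\frac\eta\omega\Big)\theta_t^{-p}\le\theta_{t+1}^{-p}.\tag{3}$$

In particular, $S\succ0$ and $\operatorname{tr}S^{-p}\le n\theta^{-p}$ imply $S\succeq e^{-\eta}\theta I$. We use the Lieb–Thirring inequality [4, Section IX.2]: for $A,B\succeq0$ and positive integers $j$,

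$$\operatorname{tr}(B^{1/2}AB^{1/2})^j\le\operatorname{tr}(B^jA^j).\tag{4}$$

**Lemma 1** *Let $S\succ0$.*

*(a) If $X\succeq0$, then $\operatorname{tr}(S+X)^{-p}\le\operatorname{tr}\big(S^{1-p}(S+pX)^{-1}\big)$.*

*(b) If $\theta>0$, $\operatorname{tr}S^{-p}\le n\theta^{-p}$, $Z\succ0$ and $\operatorname{tr}(S^{1-p}Z^{-1})\le\operatorname{tr}S^{1-p}$, then*

$$\operatorname{tr}\big(S^{1-p}(S+\eta\theta Z)^{-1}\big)\le\frac{n\theta^{-p}}{1+\eta}.$$

**Proof** (a) Put $Y=S^{-1/2}XS^{-1/2}$. By (4) and Bernoulli's inequality,

$$\operatorname{tr}(S+X)^{-p}\le\operatorname{tr}\big(S^{-p}(I+Y)^{-p}\big)\le\operatorname{tr}\big(S^{-p}(I+pY)^{-1}\big),$$

and the last expression is the required one.

(b) Operator convexity of the inverse gives $(S+\eta\theta Z)^{-1}\preceq(1+\eta)^{-2}(S^{-1}+\eta\theta^{-1}Z^{-1})$. The power mean inequality gives $\operatorname{tr}S^{1-p}\le n\theta^{1-p}$. Hence the trace is at most $(1+\eta)^{-2}(1+\eta)n\theta^{-p}$. □

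Random vectors are drawn in *batches* of

$$m=\lceil c_0k\eta^{-4}\ln^2n\,\ln^2(1/\delta_0)\rceil$$

independent vectors, where $c_0$ is a large absolute constant. The number $\delta_0\le e^{-2}$ will be chosen with $\ln(1/\delta_0)=O(\Lambda)$, so $m=\tilde O(k)$. For a batch $z_1,\dots,z_m$ from $N(0,W)$ we write $\hat W=m^{-1}\sum_jz_jz_j^T$ and

$$\mathcal D(\hat W)=\{D\in\mathcal B_k:\ D\succeq0,\ \operatorname{tr}(\hat WD)\le\kappa\operatorname{tr}(\hat WG)\}.$$

This convex set contains $C_*$, and $m$ products suffice to write it down.

**Lemma 2** *Let $W\succ0$. With probability at least $1-\delta_0$, the set $\mathcal D(\hat W)$ is compact and all its elements satisfy $\operatorname{tr}(WD)\le\omega\kappa\operatorname{tr}(WG)$.*

**Proof** The singular values of a standard Gaussian $m\times k$ matrix differ from $\sqrt m$ by at most $\sqrt k+t$, except with probability $2e^{-t^2/2}$ [7]. By the union bound, with probability at least $1-\delta_0$ the ratio $v^T\hat Wv/v^TWv$ lies in $[e^{-\eta},e^\eta]$ for all nonzero $v$ supported on $k$ consecutive indices, and for all vectors of a fixed orthonormal eigenbasis of $G$. Each column of the Cholesky factor of a positive definite $D\in\mathcal B_k$ has such a support. Thus $\operatorname{tr}(WD)\le e^\eta\operatorname{tr}(\hat WD)$, and by continuity this holds for semidefinite $D\in\mathcal B_k$ too. Also $\operatorname{tr}(\hat WG)\le e^\eta\operatorname{tr}(WG)$. The inequality follows, and it implies compactness. □

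The next lemma is a standard consequence of Chebyshev approximation.

**Lemma 3** *There is a polynomial $r$ of degree $\tilde O(\sqrt\kappa)$ such that $e^{-\eta/p}\le\lambda r(\lambda)^2\le e^{\eta/p}$ for $1\le\lambda\le2\kappa/\eta$.*

**Proof** Put $M=2\kappa/\eta$. For $t\ge0$, the Chebyshev residual polynomial for $[1+t^2,M+t^2]$ gives a polynomial $r_t$ of degree less than $d$ with $|1-(\lambda+t^2)r_t(\lambda)|\le2e^{-2d/\sqrt M}$ on $[1,M]$. Since $\lambda^{-1/2}=(2/\pi)\int_0^\infty(\lambda+t^2)^{-1}dt$, the polynomial $r=(2/\pi)\int_0^\infty r_t\,dt$ satisfies $|1-\sqrt\lambda\,r(\lambda)|\le2e^{-2d/\sqrt M}$. Take $d$ of order $\sqrt M\ln(p/\eta)$. □

## 3 Band matrices obtained by sampled updates

In this section we search a convex set of band matrices for an element that nearly dominates $G$. Each step minimizes a sampled quadratic form in the inverse of a band matrix. Since the minimizer depends on the sample, we need an estimate that is uniform over $\mathcal B_k$. It rests on the classical fact that inversion preserves off-diagonal ranks [18].

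**Lemma 4** *Let $B\in\mathcal B_k$ be positive definite, and let $\hat V$ be formed from a batch with distribution $N(0,V)$. With probability at least $1-\delta_0$,*

$$|\operatorname{tr}((\hat V-V)C^{-1})|\le\tfrac12\eta^2\operatorname{tr}(VB^{-1})\quad\text{for all }C\in\mathcal B_k\text{ with }C\succeq B.$$

**Proof** Let $B=LL^T$ be the Cholesky decomposition, and put

$$M=L^TC^{-1}L,\qquad U=L^{-1}VL^{-T},\qquad E=L^{-1}(\hat V-V)L^{-T}.$$

Then $\|M\|\le1$, $\operatorname{tr}U=\operatorname{tr}(VB^{-1})$, and the quantity to be estimated is $|\operatorname{tr}(EM)|$.

Partition all matrices into $2\times2$ blocks after an arbitrary index. The rank of the lower left block is subadditive under multiplication, since $(AA')_{21}=A_{21}A'_{11}+A_{22}A'_{21}$. It is zero for $L^T$ and less than $k$ for $L$. It is less than $k$ for $C^{-1}$, since $(C^{-1})_{21}=-C_{22}^{-1}C_{21}(C^{-1})_{11}$. Hence every block of $M$ lying strictly below the diagonal has rank at most $2k$ and Frobenius norm at most $\sqrt{2k}$.

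Bisect $\{1,\dots,n\}$ repeatedly down to single indices. This gives a tree of intervals with at most $h=1+\lceil\log_2n\rceil$ levels, and the intervals on each level are disjoint. An interval $\mathcal I$ with halves $\mathcal I',\mathcal I''$ contributes $2\langle E_{\mathcal I''\mathcal I'},M_{\mathcal I''\mathcal I'}\rangle$ to $\operatorname{tr}(EM)$, and a single index $i$ contributes $E_{ii}M_{ii}$. Therefore

$$|\operatorname{tr}(EM)|\le\Xi:=2\sqrt k\sum_{\mathcal I}\|E_{\mathcal I\mathcal I}\|_F,$$

and $\Xi$ does not depend on $C$.

Each $E_{ij}$ is a quadratic polynomial in Gaussian variables, with mean zero and variance $(U_{ii}U_{jj}+U_{ij}^2)/m\le2U_{ii}U_{jj}/m$. For $s\ge2$, the $L^s$ norm of such a polynomial is at most $s-1$ times its $L^2$ norm [13, Theorem 5.10]. Minkowski's inequality in $L^{s/2}$ now bounds the $L^s$ norm of $\|E_{\mathcal I\mathcal I}\|_F$ by $s\sqrt{2/m}\operatorname{tr}U_{\mathcal I\mathcal I}$. Thus

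$$\|\Xi\|_{L^s}\le sh\sqrt{8k/m}\operatorname{tr}U.$$

Take $s=\ln(1/\delta_0)$. By Markov's inequality, $\Xi\le e\|\Xi\|_{L^s}$ with probability at least $1-\delta_0$. The choice of $m$ completes the proof. □

We say that a batch *fails* if the conclusion of Lemma 2 or Lemma 4, whichever is applied to it, is false.

**Algorithm 1** *A band matrix dominating $G$*

Data: a compact convex set $\mathcal D$ of positive semidefinite matrices from $\mathcal B_k$, and a positive definite $B_0\in\mathcal B_k$. Let $N$ be the first index with $\theta_N\ge4\kappa n/\eta$.

**Do** $t=0$ **to** $N-1$

- Draw a batch $\xi_j$ from $N(0,B_t)$ and set $y_j=(GB_t^{-1})^{p/2}\xi_j$.
- Let $D_t$ minimize $\sum_jy_j^T(B_t+\eta\theta_tD)^{-1}y_j$ over $D\in\mathcal D$.
- Set $B_{t+1}=B_t+(\eta\theta_t/p)D_t$.

**End do**

Return $\bar D=\sum_t\theta_tD_t/\sum_t\theta_t$.

**Theorem 1** *Let $G\preceq B_0\preceq4\kappa nG$ and $C_*\in\mathcal D$. Algorithm 1 uses $\tilde O(k)$ products. If no batch fails, then $\bar D\in\mathcal D$ satisfies $G\preceq\omega^2\bar D$. In particular, $\bar D$ is positive definite.*

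**Proof** The number of products is $Nmp/2=\tilde O(k)$. Put $S_t=G^{-1/2}B_tG^{-1/2}$. We show by induction that

$$\operatorname{tr}S_t^{-p}\le n\theta_t^{-p}.\tag{5}$$

This holds for $t=0$ because $S_0\succeq I$.

The vector $G^{-1/2}y_j=S_t^{-p/2}G^{-1/2}\xi_j$ has covariance $S_t^{1-p}$, so $y_j$ has covariance $V=G^{1/2}S_t^{1-p}G^{1/2}$. Define $f(D)=\operatorname{tr}(V(B_t+\eta\theta_tD)^{-1})$. Lemma 1(a) gives $\operatorname{tr}S_{t+1}^{-p}\le f(D_t)$. The matrix $D_t$ minimizes the sampled version of $f$, and $\operatorname{tr}(VB_t^{-1})=\operatorname{tr}S_t^{-p}$. Hence Lemma 4 gives

$$f(D_t)\le f(C_*)+\eta^2n\theta_t^{-p}.$$

Lemma 1(b) with $Z=G^{-1/2}C_*G^{-1/2}\succeq I$ gives $f(C_*)\le n\theta_t^{-p}/(1+\eta)$. By (3), the induction step is complete.

From (5) we get $B_N\succeq e^{-\eta}\theta_NG$. On the other hand, $B_N=B_0+\omega(\theta_N-1)\bar D$ and $B_0\preceq\eta\theta_NG$. Consequently $\omega\bar D\succeq(e^{-\eta}-\eta)G\succeq G/\omega$. □

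## 4 Nearly optimal preconditioners obtained by numerical differentiation

Applied to the set $\mathcal D(\hat W)$, Algorithm 1 gives a matrix $D$ that nearly dominates $G$ in every direction. The opposite bound, by $\kappa G$, holds only on average with respect to $W$. We make it hold in every direction by summing inverses of such matrices for suitably chosen $W$.

**Algorithm 2** *Improvement of a preconditioner*

Data: positive definite matrices $H_0$ and $B\in\mathcal B_k$. Set $A_0=0$, and let $N$ be the first index with $\theta_N\ge1/\eta$.

**Do** $t=0$ **to** $N-1$

- Draw a batch $\xi_j$ from $N(0,H_0)$ and set $z_j=r(I+A_tG)^{p-1}r(H_0G)\xi_j$.
- Form $\hat W$ from the vectors $z_j$. Let $D_t$ be the output of Algorithm 1 for $\mathcal D(\hat W)$ and $B$.
- Set $A_{t+1}=A_t+(\eta\theta_t/p)\,\omega^2\kappa D_t^{-1}$.

**End do**

Return $H=\omega A_N/\theta_N$ and $B'=\omega^2D_0$.

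**Theorem 2** *Let the eigenvalues of $H_0G$ lie in $[1,4\kappa]$, and let $G\preceq B\preceq4\kappa nG$. Algorithm 2 uses $\tilde O(k\sqrt\kappa)$ products. If no batch fails, then $H$ is a sum of $N=O(\varepsilon^{-2}\ln(1/\varepsilon)\ln n)$ inverses of positive definite matrices from $\mathcal B_k$, and*

$$H^{-1}\preceq G\preceq\omega^6\kappa H^{-1},\qquad G\preceq B'\preceq\omega^4\kappa nG.\tag{6}$$

**Proof** The bound on $N$ follows from the definition of $\theta_t$. Each $z_j$ costs $p\deg r$ products, which together with Theorem 1 gives the count.

Put $S_t=I+G^{1/2}A_tG^{1/2}$. We show by induction that

$$\operatorname{tr}S_t^{-p}\le n\theta_t^{-p},\qquad0\preceq S_t-I\preceq\omega^5\kappa(\theta_t-1)I.\tag{7}$$

This is clear for $t=0$. If (7) holds for some $t<N$, then the eigenvalues of $S_t$ lie in $[1,2\kappa/\eta]$. So do those of $S'=G^{1/2}H_0G^{1/2}$. The covariance $W$ of $z_j$ satisfies

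$$G^{1/2}WG^{1/2}=r(S_t)^{p-1}\,S'r(S')^2\,r(S_t)^{p-1}.$$

By Lemma 3, this matrix lies between $e^{-\eta}S_t^{1-p}$ and $e^\eta S_t^{1-p}$.

Put $X=G^{-1/2}D_tG^{-1/2}$. Theorem 1 gives $X\succeq\omega^{-2}I$, and Lemma 2 gives

$$\operatorname{tr}(S_t^{1-p}X)\le e^\eta\operatorname{tr}(WD_t)\le e^\eta\omega\kappa\operatorname{tr}(WG)\le\omega^2\kappa\operatorname{tr}S_t^{1-p}.\tag{8}$$

Thus $Z=\omega^2\kappa X^{-1}$ satisfies the assumption of Lemma 1(b), and $Z\preceq\omega^4\kappa I$. Since $S_{t+1}=S_t+(\eta\theta_t/p)Z$, the two parts of Lemma 1 and (3) prove (7) for $t+1$.

For $t=N$, (7) and (2) give

$$\omega^{-1}\theta_NI\preceq(e^{-\eta}\theta_N-1)I\preceq S_N-I\preceq\omega^5\kappa\theta_NI,$$

which is the first part of (6). For $t=0$, (8) reads $\operatorname{tr}X\le\omega^2\kappa n$. Together with $X\succeq\omega^{-2}I$, this is the second part. □

We can now prove the main result.

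**Theorem 3** *Let $\underline GI\preceq G\preceq\overline GI$, and let $k$, $\underline G>0$, $\overline G$, $\kappa\ge\kappa_*$ and $\varepsilon,\delta\in(0,1/2]$ be given. Each of the following can be computed by a randomized algorithm that succeeds with probability at least $1-\delta$.*

*(a) With $\tilde O(k\sqrt\kappa J)$ products: positive definite matrices $C_1,\dots,C_N\in\mathcal B_k$, where $N=O(\varepsilon^{-2}\ln(1/\varepsilon)\ln n)$, such that*

$$\operatorname{cond}\Big(\sum_{t=1}^NC_t^{-1}G\Big)\le(1+\varepsilon)\kappa.$$

*(b) With $\tilde O(k\sqrt\kappa J)$ products: a positive definite $C\in\mathcal B_k$ with $\operatorname{cond}(C^{-1}G)\le(1+\varepsilon)\kappa^2$.*

*(c) With $\tilde O(k\sqrt\kappa J+k\kappa^{3/2})$ products: a positive definite $C\in\mathcal B_k$ with $\operatorname{cond}(C^{-1}G)\le(1+\varepsilon)\kappa$.*

**Proof** The procedures below draw $\tilde O(\kappa J)$ batches, and this number does not depend on $\delta_0$. Let $\delta_0$ be $\delta$ divided by it. Conditionally on a past without failures, each batch fails with probability at most $\delta_0$, so we may assume that none fails. If a step cannot be carried out, or if the output is singular, we abandon the run and return $I$. The bounds on the number of products therefore hold in every run.

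(a) Put $G_j=G+2^{-j}\overline GI$ for $0\le j<J$, and $G_J=G$. Then $G_j\preceq G_{j-1}\preceq2G_j$. Adding the same shift to $C_*$ shows that $\kappa_*(G_j)\le\kappa$. A product with $G_j$ costs one product with $G$.

We construct pairs $(H,B)$ such that the eigenvalues of $HG_j$ lie in $[1,2\kappa]$ and $G_j\preceq B\preceq2\kappa nG_j$. For $j=0$, take $H=I/\overline G$ and $B=2\overline GI$. If $(H,B)$ is such a pair for $G_{j-1}$, then $(2H,B)$ satisfies the assumptions of Theorem 2 for $G_j$. Since $\omega^6\le2$, Algorithm 2 returns a pair for $G_j$. After $J$ calls we have (6) for $G$ itself, which proves (a).

(b) Let $H$ and $B'$ be the final matrices from (a), and put

$$\mathcal D_H=\{D\in\mathcal B_k:\ 0\preceq D\preceq\omega^6\kappa^2H^{-1}\}.$$

By (6), this set contains $C_*$, and its elements satisfy $D\preceq\omega^6\kappa^2G$. Algorithm 1, applied to $\mathcal D_H$ and $B'$, returns $C$ with $\omega^{-2}G\preceq C\preceq\omega^6\kappa^2G$.

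(c) Define $P$ by $P^{-1}=r(HG)Hr(GH)$. Lemma 3 gives $e^{-\eta}G\preceq P\preceq e^\eta G$, and multiplication by $P^{-1}$ costs $\tilde O(\sqrt\kappa)$ products. Put

$$\alpha=\frac{\eta}{2\kappa^2(p+1)},\qquad N=\Big\lceil\frac1{\eta\alpha\kappa}\Big\rceil=\tilde O(\kappa),\qquad A_0=0.$$

For $0\le t<N$, draw a batch $\xi_j$ from $N(0,H)$ and form $\hat W$ from the vectors

$$z_j=(I+P^{-1}A_t)^{p/2}r(HG)\xi_j.$$

Let $D_t$ be the output of Algorithm 1 for $\mathcal D(\hat W)\cap\mathcal D_H$ and $B'$, and set $A_{t+1}=A_t+\alpha D_t$. Return $C=A_N/(N\alpha)$. This costs $\tilde O(k\kappa^{3/2})$ products, and $C\succeq\omega^{-2}G$ by Theorem 1.

For the opposite bound, put $S_t=I+P^{-1/2}A_tP^{-1/2}$ and $X=P^{-1/2}D_tP^{-1/2}$. Then $X\preceq2\kappa^2I$, and the covariance of $z_j$ is $W=P^{-1/2}S_t^pP^{-1/2}$. Lemma 2 gives

$$\operatorname{tr}(S_t^pX)=\operatorname{tr}(WD_t)\le\omega\kappa\operatorname{tr}(WG)\le e^\eta\omega\kappa\operatorname{tr}S_t^p.$$

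The matrix $Y=\alpha S_t^{-1/2}XS_t^{-1/2}$ has norm at most $\eta/(p+1)$, so $(I+Y)^{p+1}\preceq I+(p+1)e^\eta Y$. By (4),

$$\operatorname{tr}S_{t+1}^{p+1}\le\operatorname{tr}\big(S_t^{p+1}(I+Y)^{p+1}\big)\le\operatorname{tr}S_t^{p+1}+(p+1)\alpha\omega^2\kappa\operatorname{tr}S_t^p.$$

Let $\phi_t=(n^{-1}\operatorname{tr}S_t^{p+1})^{1/(p+1)}$. Since $n^{-1}\operatorname{tr}S_t^p\le\phi_t^p$, we obtain $\phi_{t+1}\le\phi_t+\alpha\omega^2\kappa$. Moreover, $\phi_0=1\le\eta N\alpha\kappa$. Hence

$$\|S_N\|\le e^\eta(\eta+\omega^2)N\alpha\kappa\le\omega^3N\alpha\kappa,$$

and $C\preceq\omega^3\kappa P\preceq\omega^4\kappa G$. □

**Corollary 1** *Statements (a) and (c) of Theorem 3 hold with $\kappa=\kappa_*$ even if no bound for $\kappa_*$ is given. The bounds on the number of products then hold with probability at least $1-\delta$.*

**Proof** Run the algorithm for $\kappa=\omega^i$, $i=0,1,\dots$, with $\delta/2$ in place of $\delta$. In case (c), put $H=\omega^4\kappa C^{-1}$. In both cases, a successful run with $\kappa\ge\kappa_*$ places the eigenvalues of $A=H^{1/2}GH^{1/2}$ in $[1,\beta]$, where $\beta=\omega^6\kappa$.

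Let $\psi$ be the Chebyshev polynomial of degree $d$ transformed to $[1,\beta]$. After each run, draw a uniformly distributed unit vector $u$ and stop if $\|\psi(A)u\|\le1$. If the eigenvalues lie in $[1,\beta]$, we certainly stop. If $A$ has an eigenvalue $\lambda\notin[1/\omega,\omega\beta]$ with unit eigenvector $v$, then $|\psi(\lambda)|\ge\frac12\exp(d\sqrt{\eta/\beta})$. We then stop only if $|u^Tv|\le1/|\psi(\lambda)|$, which has probability at most $\sqrt n/|\psi(\lambda)|$. A degree $d=\tilde O(\sqrt\kappa)$ makes this at most $\delta/(2(i+1)(i+2))$.

Thus, with probability at least $1-\delta$, we stop at some $\kappa\le\omega\kappa_*$ with $\operatorname{cond}(HG)\le\omega^8\kappa\le\omega^9\kappa_*$. Summing the costs over the geometric sequence adds a factor $O(1/\eta)$. □

## 5 A lower bound on the number of products

A band matrix can reproduce a nearly null space of dimension $k-1$, so such a space need not increase $\kappa_*$. Any useful preconditioner, however, must locate it. We show that this is expensive.

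The argument builds on the Wishart technique of Braverman et al. [5], which is also used for low-rank approximation in [19]. Related lower bounds are known for several leading eigenvectors [17] and, of order $\sqrt\kappa\log(1/\varepsilon)$, for one linear system [8]. We need a bound in which the dimension of the space, the conditioning and the accuracy multiply. The auxiliary notation of this section is independent of Sections 2–4.

Let $\mathcal W(d,N)$ be the distribution of $X^TX$, where $X$ is a standard Gaussian $N\times d$ matrix. We call $V=[v_1,\dots,v_q]$ *adaptive* for $Q$ if its columns are orthonormal and each $v_i$ is a function of the responses $Qv_1,\dots,Qv_{i-1}$. The following lemma is the rectangular form of the basic lemma of [5].

**Lemma 5** *Let $Q$ have distribution $\mathcal W(d,N)$, and let $V$ be adaptive with $q<\min(d,N)$. Then $\det(V^TQV)$ is a product of independent chi-square variables with $N,\dots,N-q+1$ degrees of freedom. The Schur complement of $V^TQV$ has distribution $\mathcal W(d-q,N-q)$ and is independent of the responses.*

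**Proof** By orthogonal invariance, let $v_1=e_1$. The response consists of the squared norm of the first column of $X$ and its inner products with the other columns. The Schur complement is the Gram matrix of the components of the other columns orthogonal to the first. It has distribution $\mathcal W(d-1,N-1)$ and is independent of the response. Given the response, products of $Q$ with vectors orthogonal to $v_1$ are equivalent to products with this complement. The claim follows by induction. □

Let $b\le s\le d/20$ be positive integers and $\nu=d-b$. For a $\nu\times d$ matrix $X=[X_1,X_2]$ with square $X_1$, put $Q=X^TX$ and $A=X_1^TX_1$. Let $\Pi$ be the orthogonal projector onto the range of $Q$. Under the measure $\mathbb P_0$ the matrix $X$ is standard Gaussian. The measure $\mathbb P_1$ has density $(\det A)^s/\mathbb E_0(\det A)^s$ with respect to $\mathbb P_0$.

**Lemma 6** *If $V$ is adaptive for $Q$ and $q\le d/2$, then*

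$$\mathbb P_1\big\{\det(V^T\Pi V)^{-1}\ge4(2d)^be^{52qs/d}\big\}\le1/4.$$

**Proof** We first work under $\mathbb P_0$. Put $\Delta=\det(V^TQV)$ and $\Gamma=\Delta/\det(V^T\Pi V)$. By Lemma 5, $\Delta$ is a product of independent chi-square variables with $\ell-b$ degrees of freedom, $d-q<\ell\le d$. In particular, the vectors $\Pi v_i$ are almost surely linearly independent.

The law of $Q$ is orthogonally invariant, and its nonzero eigenvalues are those of $XX^T$. Hence, conditionally on $\Pi$, the restriction of $Q$ to its range has distribution $\mathcal W(\nu,d)$. Apply Lemma 5 to this restriction and to the Gram–Schmidt orthonormalization of the vectors $\Pi v_i$. The determinant in that lemma is $\Gamma$. So $\Gamma$ is a product of independent chi-square variables with $\ell$ degrees of freedom, $d-q<\ell\le d$. Moreover, $\det(XX^T)=\Gamma\Gamma'$, where $\Gamma'$ is independent of $(\Delta,\Gamma)$. Since $\det A\le\det(XX^T)$,

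$$\mathbb E_1(\Gamma/\Delta)^s\le\frac{\mathbb E_0(\Gamma^{2s}\Delta^{-s})}{\mathbb E_0\Gamma^s}\cdot\frac{\mathbb E_0\det(XX^T)^s}{\mathbb E_0(\det A)^s}.\tag{9}$$

For a chi-square variable with $\ell$ degrees of freedom and a positive integer $j$, the $j$-th moment lies between $\ell^j$ and $(\ell+2j)^j$. If $\ell>2j$, the moment of order $-j$ is at most $(\ell-2j)^{-j}$. By the Cauchy–Schwarz inequality, the first factor in (9) is at most

$$\prod_{\ell=d-q+1}^d\Big(\frac{(\ell+8s)^2}{\ell(\ell-5s)}\Big)^s\le\Big(\frac{(1+16s/d)^2}{1-10s/d}\Big)^{qs}\le e^{52qs^2/d}.$$

The determinants in the second factor are products of independent chi-square variables with $b+1,\dots,d$ and $1,\dots,\nu$ degrees of freedom. After cancellation, this factor is at most $(d+2s)^{bs}\le(2d)^{bs}$. Markov's inequality completes the proof. □

**Theorem 4** *There are absolute constants $c_1,c_2>0$ with the following property. Let $k\ge2$, $\kappa\ge c_1$, $\varrho\ge(k\kappa)^{c_1}$ and $n\ge k\sqrt\kappa\ln\varrho$. Suppose that a randomized algorithm uses at most $q_0$ products and that, for every $G$ with $I\preceq G\preceq\varrho I$ and $\kappa_*(G)\le\kappa$, it returns with probability at least $1/2$ a positive definite matrix $H$, of any form, with $\operatorname{cond}(HG)\le\sqrt\varrho$. Then*

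$$q_0\ge c_2k\sqrt\kappa\ln\varrho.$$

**Proof** Put $b=k-1$, $s=\lceil b\ln\varrho\rceil$, $u=\lfloor\sqrt\kappa/(2c)\rfloor$ and $d=su$, where $c\ge1$ is the absolute constant in (10) below. Then $d\le n$. By increasing $c_1$, we can make $u$ and $s$ as large, and $\ln d/\ln\varrho$ as small, as we need. It suffices to construct instances of order $d$. Indeed, we can pad them with an identity block and pass to the leading block of $H^{-1}$.

*The instance.* Under $\mathbb P_1$, the matrix $A$ has distribution $\mathcal W(\nu,\nu+2s)$, and $X_2$ is standard Gaussian. A standard Gaussian $N\times\nu$ matrix $Y$ satisfies $\mathbb E\|Y\|\le\sqrt N+\sqrt\nu$. If $\nu\ge2$ and $N\ge\nu+2$, it also satisfies $\mathbb E\|Y^\dagger\|\le e\sqrt N/(N-\nu)$ [11, Propositions 10.1 and 10.2]. By Markov's inequality, there is an absolute constant $c$ such that, with probability at least $4/5$,

$$\frac{s^2}{cd}I\preceq A\preceq cdI,\qquad\|X_2\|^2\le cd.\tag{10}$$

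On this event, with $U=X_1^{-1}X_2$, we have

$$\operatorname{cond}(A)\le\kappa/4,\qquad d^{-1}I\preceq A\preceq d^2I,\qquad\|U\|\le d.$$

Let $D=[D_1,D_2]$ be the $\nu\times d$ matrix defined by $(Dx)_i=x_i-x_{i+b}$, and let $E=[0,I_b]$. The square block $D_1$ satisfies $\|D_1^{-1}\|\le d$. Put $\gamma=d^{-4}$, $\sigma=d^{14}/\varrho\le1$ and

$$T=\begin{bmatrix}D\\ \gamma E\end{bmatrix},\qquad Q_\sigma=Q+\sigma E^TE,\qquad D'=D+\gamma UE.$$

Since $Q=[I,U]^TA[I,U]$, we have

$$G':=T^TQ_\sigma T=D'^TAD'+\sigma\gamma^2E^TE.$$

On the event (10), the square matrix formed by $D'$ and $E$ has norm at most $4$, and its inverse has norm at most $4d$. Hence $\sigma d^{-11}I\preceq G'\preceq d^3I$, and $G=d^{11}G'/\sigma$ satisfies $I\preceq G\preceq\varrho I$.

*The bound $\kappa_*(G)\le\kappa$.* Assume (10). The null spaces of $D$ and $D'$ are spanned by the columns of

$$Z_0=\begin{bmatrix}-D_1^{-1}D_2\\ I\end{bmatrix},\qquad Z=\begin{bmatrix}-D_1^{-1}(D_2+\gamma U)\\ I\end{bmatrix},$$

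and $\|Z-Z_0\|\le d^{-2}$. The rows of $Z_0$ repeat with period $b$, and any $b$ consecutive rows form a permutation matrix.

Let $z_i^T$ be the $i$-th row of $Z$, and let $Z_{(i)}$ consist of its rows $i+1,\dots,i+b$. For $i\le\nu$, put $a_i^T=z_i^TZ_{(i)}^{-1}$. Then $a_i^T-e_b^T=(z_i-z_{i+b})^TZ_{(i)}^{-1}$ has norm at most $4d^{-2}$. Let $\tilde D=[\tilde D_1,\tilde D_2]$ have in its $i$-th row the entries $(1,-a_i^T)$ at positions $i,\dots,i+b$, and zeros elsewhere. Then $\tilde DZ=0$ and $\|\tilde D-D\|\le4d^{-3/2}$. It follows that

$$\tilde D=MD',\qquad M=\tilde D_1D_1^{-1},\qquad\|M-I\|\le4d^{-1/2}\le1/3.$$

The matrix $C=\frac94\|A\|\tilde D^T\tilde D+\sigma\gamma^2E^TE$ belongs to $\mathcal B_k$ and satisfies $G'\preceq C\preceq4\operatorname{cond}(A)G'\preceq\kappa G'$.

*The reduction.* The matrix $T$ and the number $\sigma$ are known, so a product with $G$ can be simulated by one product with $Q$. With probability at least $2/5$, both (10) holds and the algorithm succeeds. Fix its random choices so that this remains true under $\mathbb P_1$ alone.

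On this event, a multiple $K$ of $(THT^T)^{-1}$ satisfies $Q_\sigma\preceq K\preceq\sqrt\varrho\,Q_\sigma$. The null space of $Q$ has dimension $b$, so the $b$ smallest eigenvalues of $K$ are at most $\sqrt\varrho\,\sigma$. Let $\mathcal V$ be spanned by corresponding eigenvectors. This space is computable from $H$. The nonzero eigenvalues of $Q$ are at least $\lambda_{\min}(A)\ge1/d$. Thus every unit vector $v\in\mathcal V$ satisfies

$$\|\Pi v\|^2\le d\,v^TQv\le d\sqrt\varrho\,\sigma\le\varrho^{-1/4}.$$

Put $q=q_0+b$, and suppose first that $q\le d/2$. Append a basis of $\mathcal V$ to the vectors multiplied by $Q$ and orthonormalize, replacing dependent vectors by new directions. This gives an adaptive $V$ with $q$ columns. On the event above, $V^T\Pi V\preceq I$ has $b$ eigenvalues not exceeding $\varrho^{-1/4}$. Since $2/5>1/4$, Lemma 6 yields

$$\frac b4\ln\varrho\le\ln4+b\ln(2d)+\frac{52q}u.$$

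The first two terms on the right total at most $(b/8)\ln\varrho$, so $q\ge bu\ln\varrho/416$. The same inequality holds if $q>d/2$. As $u$ is of order $\sqrt\kappa$ and $u\ln\varrho$ is large, the theorem follows. □

**Remark 1** In the range of Theorem 4 we have $(1+\varepsilon)\kappa^2\le\sqrt\varrho$ (taking $c_1\ge5$), and $\Lambda=O(\ln n)$ for fixed $\varepsilon$ and $\delta$. The numbers of products in Theorem 3(a) and (b) are therefore optimal up to a power of $\ln n$. In particular, no rule that uses a number of products depending only on $k$, as in [14], can bound the resulting condition number by a function of $k$ and $\kappa_*$ for all positive definite Hessians when $k\ge2$.

## 6 Implementation notes and open questions

Once its $N$ band matrices are factorized, the preconditioner of Theorem 3(a) is applied by $N$ independent band solves, in $O(Nnk)$ operations and without gradient evaluations. Every output of Theorem 3 is positive definite by construction. Only the bound on the condition number depends on the random event and on the accuracy of the products.

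With $Y=[y_1,\dots,y_m]$, the minimization in Algorithm 1 is the semidefinite program

$$\min\operatorname{tr}\Theta\quad\text{subject to}\quad D\in\mathcal D,\qquad\begin{bmatrix}B_t+\eta\theta_tD&Y\\ Y^T&\Theta\end{bmatrix}\succeq0,$$

which requires no products with $G$. In part (a), its matrices are band matrices with a border of width $m$. In parts (b) and (c), the set $\mathcal D_H$ adds a dense constraint.

We have not optimized the constants or the power of $\Lambda$, analysed the errors of finite differences, or performed numerical experiments. The results determine how many products band preconditioning requires, and they make no claim about practical running time. Indefinite Hessians are not covered. It remains open whether a single band matrix with condition number $(1+\varepsilon)\kappa_*$ can be found with $\tilde O(k\sqrt{\kappa_*}J)$ products, that is, whether the term $k\kappa^{3/2}$ in Theorem 3(c) can be removed.

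## References

[1] Allen-Zhu Z., Liao Z., Orecchia L.: Spectral sparsification and regret minimization beyond matrix multiplicative updates. Proceedings of STOC, 2015.

[2] Amsel N., Chen T., Duman Keles F., Halikias D., Musco C., Musco C.: Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

[3] Arora S., Kale S.: A combinatorial, primal-dual approach to semidefinite programs. Proceedings of STOC, 2007.

[4] Bhatia R.: *Matrix Analysis*. Springer, New York, 1997.

[5] Braverman M., Hazan E., Simchowitz M., Woodworth B.: The gradient complexity of linear regression. Proceedings of COLT, 2020; arXiv:1911.02212.

[6] Chan T.F., Mathew T.P.: The interface probing technique in domain decomposition. SIAM Journal on Matrix Analysis and Applications **13** (1992), 212-238.

[7] Davidson K.R., Szarek S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces I, North-Holland, Amsterdam, 2001, 317-366.

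[8] Dereziński M., Epperly E.N., Meyer R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[9] Doğan M.L., Ergür A., Tsigaridas E.: Optimal preconditioning is a geodesically convex optimization problem. arXiv:2512.06618, 2025.

[10] Greenbaum A., Rodrigue G.H.: Optimal preconditioners of a given sparsity pattern. BIT **29** (1989), 610-634.

[11] Halko N., Martinsson P.G., Tropp J.A.: Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Review **53** (2011), 217-288.

[12] Jambulapati A., Li J., Musco C., Shiragur K., Sidford A., Tian K.: Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

[13] Janson S.: *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge, 1997.

[14] Lukšan L., Matonoha C., Vlček J.: Band preconditioners for the matrix-free truncated Newton method. Report V-1079, Institute of Computer Science AS CR, Prague, 2010.

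[15] Lukšan L., Vlček J.: Efficient tridiagonal preconditioner for the matrix-free truncated Newton method. Report V-1177, Institute of Computer Science AS CR, Prague, 2013.

[16] Musco C., Ramesh I.: Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.

[17] Simchowitz M., El Alaoui A., Recht B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. Proceedings of STOC, 2018.

[18] Vandebril R., Van Barel M., Mastronardi N.: *Matrix Computations and Semiseparable Matrices I*. Johns Hopkins University Press, Baltimore, 2008.

[19] Zhang H., Wu W., Zhang C., Li Y., Zheng C., Fang C., Li H., Lin Z.: Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
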